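# Limits of Affine-Invariant Quasi-Newton Algorithms for Saddlepoint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a nondegenerate minimizer, the BFGS method is both affine invariant and locally superlinearly convergent. We show that, at saddlepoints, these two properties are incompatible unless an iteration combines about $n$ gradients. We consider all affine-invariant methods, deterministic or randomized, that pass only a point, a nonsingular symmetric matrix, and scalars from one iteration to the next. If an iteration uses at most $n-2$ gradients, then for every saddle index there is an analytic function on which superlinear convergence fails, from starts arbitrarily close to the solution and its inverse Hessian. The starts constructed form a null set. In the worst case, such a method does no better than Chebyshev iteration. If the Hessian has at least two eigenvalues of each sign and at most $n-4$ gradients are used, it does no better than keeping the initial matrix. The threshold is nearly exact, since $n+1$ gradients suffice for an invariant method with local quadratic convergence. Finally, we show that the BFGS member of Oren's planar family, started with the identity matrix and searching to the first stationary point on each ray, is not locally convergent on a smooth function of four variables.

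**Key Words.** Quasi-Newton methods, saddlepoint problems, affine invariance, indefinite quadratic forms, superlinear convergence, lower bounds.

## 1. Introduction

Variable-metric methods seek a stationary point $x^*$ of a function $f$ on $\mathbb R^n$ by collecting gradient information in one symmetric matrix $H_k$. This matrix is meant to approximate the inverse of $F=\nabla^2f(x^*)$. Throughout, $F$ is nonsingular, and its *index* $\nu$ is the number of its negative eigenvalues.

For $\nu=0$, the classical members of Huang's family (Ref. 1) have two basic properties. They do not depend on the choice of affine coordinates. They are also locally superlinearly convergent, as Broyden, Dennis, and Moré (Ref. 2) proved for the DFP and BFGS methods with unit steps.

For $1\le\nu\le n-1$, a search direction can have zero curvature. Building on Luenberger's hyperbolic pairs (Ref. 3), Oren (Ref. 4) enlarged Huang's family with a planar iteration, and thereby recovered $n$-step termination on indefinite quadratics. The BFGS member of his class uses the update

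$$H_+=(I-PRQ^T)H(I-QRP^T)+PRP^T,\qquad R=(Q^TP)^{-1}. \tag{1}$$

Here the columns of $P$ are steps and those of $Q$ are the corresponding gradient differences. We need (1) only for symmetric $Q^TP$. We write $g_k=\nabla f(x_k)$.

**Algorithm 1.1.** (Ref. 4.) Choose $x_0$, a positive-definite $H_0$, and $\epsilon\in[0,1)$.

*Step 1.* Put $d_k=-H_kg_k$. For a trial length $\alpha>0$, form $p=\alpha d_k$, $q=\nabla f(x_k+p)-g_k$, and

$$\sigma=\frac{|q^TH_kq|}{\|q\|\,\|H_kq\|}\min\{|\alpha p^Tg_k|,\ |q^TH_kq|\}. \tag{2}$$

*Step 2.* If $|p^Tq|>\epsilon\sigma$, move to a stationary point $x_{k+1}$ of $f$ along $d_k$, and apply (1) with $P=x_{k+1}-x_k$. Increase $k$ by 1 and go to Step 1.

*Step 3.* Otherwise, move to a stationary point $x_{k+2}$ of $f$ on $x_k+\operatorname{span}\{p,H_kq\}$, and apply (1) with $P=[x_{k+2}-x_k,\ p]$. Increase $k$ by 2 and go to Step 1.

Convergence on nonquadratic functions was left open in Ref. 4. Behind that question lies a broader one: can any choice of updates, search subspaces, and safeguards give both basic properties at saddlepoints?

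The quasi-Newton methods known to us that converge superlinearly to saddlepoints all use some additional structure. The Powell symmetric Broyden update (see Ref. 2) uses a Euclidean norm. Li and Fukushima (Ref. 5) and Liu and Luo (Ref. 6) approximate the square of the Hessian. Asl, Lu, and Yang (Ref. 7) need a prescribed splitting of the variables, and Yin, Zhang, and Zhang (Ref. 8) use Hessian eigenvectors. The globally and linearly convergent method of Su, Zhang, and Zhao (Ref. 9) is likewise Euclidean.

We show that some such addition is necessary. In the statement below, an *invariant method of width $m$* uses at most $m$ gradients in an iteration and passes on only $x_k$, $H_k$, and scalars. Precise definitions are given in Section 2.

**Theorem 1.1.** Let $1\le\nu\le n-1$.

(a) No invariant method of width $m\le n-2$ is locally superlinear at index $\nu$.

(b) There is an invariant method of width $n+1$ that is locally quadratically convergent at every index, for functions with a Lipschitz Hessian.

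Part (a) assumes no secant equation, no particular form of update, and no continuity. It therefore covers every invariant rule for skipping, damping, or rescaling an update. It is proved in Sections 2 to 4, where we also determine the best possible linear rates. Part (b) is proved in Section 5.

Algorithm 1.1 escapes part (a), because (2) contains Euclidean norms and $H_0$ is positive definite. In Section 6 we show that the same mechanism nevertheless destroys its local convergence.

There is no counterpart of part (a) at minimizers. There the Q-order of BFGS can drop to one (Ref. 10), but convergence remains superlinear. Chebyshev lower bounds are classical, but they require either a dimension that grows with the number of steps (Ref. 11) or coefficients that are not adapted to the function (Ref. 12). Ours hold in a fixed dimension for adaptive methods. The closest precedent for the mechanism is the incurable breakdown of the look-ahead Lanczos process (Ref. 13), in which part of the spectrum does not influence the inner products. Here a component of the error stays hidden forever, although no denominator need vanish.

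## 2. Structure of Invariant Methods

**Definition 2.1.** An iteration of a *method of width $m\ge1$* starts with a point $x$, a nonsingular symmetric matrix $H$, and a *record*, which is any finite list of real numbers. The initial record is fixed. The iteration consists of finitely many *decisions*, of three types:

(i) a gradient query at a point $u$, which returns $\nabla f(u)$;

(ii) a scalar query at a point $u$ and a vector $v$, which returns $f(u)$ and $\nabla f(u)^Tv$;

(iii) the final decision, which specifies $x_+$, a nonsingular symmetric $H_+$, and a new record.

An iteration makes at most $m$ gradient queries, at distinct points. Each decision may be random. Its probability law is a Borel function of the *data held*, namely $x$, $H$, the record, and the queries and answers of the current iteration.

Scalar queries are not charged, so finite line and plane searches are free. A formula that breaks down is completed by setting $x_+=x$ and $H_+=H$. We denote by $N_k$ the number of distinct points at which gradient queries were made during the first $k$ iterations. Thus $N_k\le mk$.

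A change of variables $u\mapsto Mu+b$ acts on vectors, gradients, and matrices by

$$v\mapsto Mv,\qquad g\mapsto M^{-T}g,\qquad H\mapsto MHM^T, \tag{3}$$

and it leaves scalars unchanged.

**Definition 2.2.** A method is *invariant* if every change of variables, applied to the data held, transforms the law of the next decision in the same way.

It is *locally superlinear at index $\nu$* if the following holds for every real-analytic $f$ and every nondegenerate stationary point $x^*$ of index $\nu$. From each $(x_0,H_0)$ in some neighborhood of $(x^*,F^{-1})$, we have $\|x_k-x^*\|^{1/k}\to0$ with positive probability.

The DFP, BFGS, and symmetric rank-one methods are invariant and have width two. The next proposition shows that invariance alone forces a method to resemble them.

**Proposition 2.1.** Suppose that an invariant method holds linearly independent gradients $g_1,\dots,g_j$, where $0\le j\le n-2$. Put $v_i=Hg_i$ and $V=\operatorname{span}\{v_1,\dots,v_j\}$. Assume that the points queried in the current iteration lie in $x+V$ and the vectors queried lie in $V$. Assume also that some $e\ne0$ satisfies

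$$e^TH^{-1}e=0,\qquad g_i^Te=0\quad(i\le j). \tag{4}$$

(a) Almost surely, any point in the next decision lies in $x+V$, any vector lies in $V$, and any new matrix has the form

$$H_+=\beta H+\sum_{i,l}\Phi_{il}v_iv_l^T. \tag{5}$$

(b) Let the *reduced decision* consist of the type of the decision, the coordinates of its points and vectors with respect to $x$ and the $v_i$, and, for type (iii), $\beta$, $\Phi$, and the new record. Its law depends only on the inertia of $H$, the numbers $g_i^THg_l$, the record, and the earlier reduced decisions and scalar answers of the iteration.

**Proof.** (a) Write $[a,b]=a^TH^{-1}b$. The orthogonal complement of $V$ for this form is

$$W=\{a:\ g_i^Ta=0\text{ for all }i\}.$$

It contains $e$ and has dimension at least two. Extend $e$ to a basis of $W$, let $a$ be any other member of that basis, and define

$$Au=[a,u]e-[e,u]a.$$

The operator $A$ is skew for $[\cdot,\cdot]$ and vanishes on $V$. Its range lies in $\operatorname{span}\{e,a\}$, and

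$$Ae=[a,e]e,\qquad Aa=[a,a]e-[a,e]a.$$

Hence all its eigenvalues are real.

The changes of variables $u\mapsto x+\exp(tA)(u-x)$ fix $H$ and every point of $x+V$. They therefore fix all the data held, and so they preserve the law of the next decision.

Take $x$ as the origin and regard the decision as a vector $\xi$. These changes of variables act on $\xi$ by a linear flow $L_t$ whose generator has real eigenvalues. By the Poincaré recurrence theorem, almost every $\xi$ is a limit point of $L_t\xi$ as $t\to\infty$. Each coordinate of $L_t\xi$ is a sum of polynomials times real exponentials, and so has a limit in $[-\infty,\infty]$. Thus $L_t\xi\to\xi$, and

$$L_s\xi=\lim_{t\to\infty}L_{s+t}\xi=\xi\qquad\text{for all }s.$$

This use of recurrence is familiar from proofs of the Borel density theorem. For a deterministic method, $L_s\xi=\xi$ is immediate.

A fixed vector $u$ satisfies $Au=0$, that is, $[a,u]=[e,u]=0$. Letting $a$ run through the basis gives $u\in V$.

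A fixed matrix satisfies $AH_++H_+A^T=0$. With $T=H_+H^{-1}$, this says that

$$(e^T\zeta)\,((Ta)^T\zeta)=(a^T\zeta)\,((Te)^T\zeta)\qquad\text{for all }\zeta\in\mathbb R^n.$$

Since $e$ and $a$ are independent, unique factorization of polynomials gives $Te=\beta e$ and $Ta=\beta a$ for some $\beta$. Hence $T=\beta I$ on $W$. The symmetric matrix $H_+-\beta H$ thus vanishes on $H^{-1}W$, which is the Euclidean orthogonal complement of $V$. This proves (5). The coefficients in (5) are unique, because $j<n$.

(b) Consider a second set of data $x',H',g_i'$ for which the listed quantities are the same. By Witt's theorem (Ref. 14), a form-preserving linear bijection between subspaces of two nondegenerate real quadratic spaces of equal inertia extends to an isometry of the spaces. Apply it to the map $g_i\mapsto g_i'$ and the forms $H$ and $H'$. We obtain $M$ with $H'=MHM^T$ and $g_i'=M^{-T}g_i$.

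Then $v_i'=Mv_i$, so $u\mapsto x'+M(u-x)$ carries the first set of data to the second. This map leaves reduced decisions unchanged, and invariance gives the assertion. □

## 3. Hidden Hyperbolic Pairs

Let $r\in\{1,2\}$, and write $x=(z,w,y)$ with $z\in\mathbb R^{n-2r}$ and $w,y\in\mathbb R^r$. We consider

$$f(z,w,y)=\psi(z)+w^Ty, \tag{6}$$

with the starting data

$$x_0=(z_0,w_0,0),\qquad H_0=\begin{bmatrix}\hat H_0&0&0\\0&0&\Lambda\\0&\Lambda^T&0\end{bmatrix}, \tag{7}$$

where $\hat H_0$ is symmetric and nonsingular. For $r=1$, $\Lambda$ is a real number $\lambda\ne0$. For $r=2$, it is multiplication by a complex number $\lambda\neq0$ on $\mathbb R^2=\mathbb C$. A hat always denotes the $z$-part of a vector or matrix.

The function (6) is the Lagrangian for minimizing $\psi(z)$ subject to $y=0$. In this reading, (7) is a feasible start with an inexact multiplier and an inexactly scaled constraint block.

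Call a run *regular* if the gradients of $\psi$ at any $n-2r$ or fewer distinct $z$-components of its query points are linearly independent. For given $\psi$, $z_0$, and $\hat H_0$, the *reference run* is the one with $w_0=0$ and $\lambda=1$.

**Proposition 3.1.** Let an invariant method have width $m\le n-2r$, and let its reference run be almost surely regular. Then there are integers $D_k\ge0$ and real polynomials $\pi_k$, determined by the reference run, such that

$$\pi_k(0)=1,\qquad \deg\pi_k\le D_k. \tag{8}$$

For every $w_0$ and $\lambda\neq0$, the run from (7) can be realized on the probability space of the reference run so that

$$x_k=(z_k,\ \pi_k(\Lambda)w_0,\ 0), \tag{9}$$

where $z_k$ is as in the reference run. For each outcome and each $w_0\ne0$, we have $N_k=D_k$ for all $k$, except for countably many $\lambda$.

**Proof.** We prove the following three statements by induction over the decisions.

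(i) All points and query vectors have $y=0$, and the current matrix has the form

$$H=\begin{bmatrix}\hat H&B^T&0\\B&C&c\Lambda\\0&c\Lambda^T&0\end{bmatrix}. \tag{10}$$

(ii) The $z$-components, $\hat H$, $c$, the records, the scalar answers, and the reduced decisions are those of the reference run.

(iii) The queries of the current iteration lie in $x+V$ and $V$, and the vectors $\hat g_1,\dots,\hat g_j$ are independent.

They hold at the start. Suppose that they hold before some decision. Since $H$ is nonsingular, $c\neq0$. Using $c\Lambda$ to eliminate $B$ and $C$ by a congruence, we see that $\hat H$ is nonsingular and that $H$ has exactly $r$ more eigenvalues of each sign than $\hat H$.

At a point $(z,w,0)$, we have

$$f=\psi(z),\qquad g=(\hat g,0,w),\qquad Hg=(\hat H\hat g,\ B\hat g+c\Lambda w,\ 0), \tag{11}$$

where $\hat g=\nabla\psi(z)$. Consequently,

$$g^Tv=\hat g^T\hat v\qquad\text{for every vector }v\text{ with zero }y\text{-part}. \tag{12}$$

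In particular, $g_i^THg_l=\hat g_i^T\hat H\hat g_l$. Moreover, for $\eta\ne0$, the vector $e=H(0,0,\eta)=(0,c\Lambda\eta,0)$ satisfies (4).

Proposition 2.1 therefore applies to both runs, and it shows that their next reduced decisions have the same law. We may thus let our run use the reduced decision of the reference run. Equations (5), (11), and (12) then preserve (i) and (ii).

The vectors $\hat v_i=\hat H\hat g_i$ are independent, so distinct points of $x+V$ have distinct $z$-components. Regularity and $m\le n-2r$ now preserve (iii). This completes the induction.

Next, we follow the $w$-components. By (5), the new block $B$ is

$$B_+=\beta B+\sum_{i,l}\Phi_{il}\,(v_i)_w\,\hat v_l^{\,T}. \tag{13}$$

By (11) and (13), the $w$-part of each point has the form $\pi(\Lambda)w_0$ with $\pi(0)=1$. The $w$-part of each $v_i$ and each column of $B$ have the same form with $\pi(0)=0$. The coefficients of these polynomials come from the reference run.

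Let $D$ count the distinct pairs $(z,\pi)$ at which gradients have been queried so far. Multiplication by $\Lambda$ occurs only in (11), and it can raise the largest degree that has appeared, by one, only when the pair is new. All degrees are therefore at most $D$, which gives (8) and (9).

Finally, only countably many polynomials occur. Outside a countable set of $\lambda$, distinct ones take distinct values, and then $N_k=D_k$. □

It remains to find a function $\psi$ with regular runs. A quadratic will not serve in general, since the method might solve it exactly.

**Proposition 3.2.** Let $J$ be a diagonal matrix of order $n-2r$ with entries $\pm1$. For every method, there is a real-analytic $\psi$ with

$$\sup_z\|\nabla^2\psi(z)-J\|\le\tfrac12 \tag{14}$$

whose reference run is almost surely regular for almost every $(z_0,\hat H_0)$.

**Proof.** Let $\{\omega_i\}$ be dense in $\mathbb R^{n-2r}$, and choose $c_i>0$ with $\sum c_i\exp(\|\omega_i\|^2)$ small. Put

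$$\psi(z)=\tfrac12z^TJz+\sum_ic_i\,(\xi_i\cos\omega_i^Tz+\xi_i'\sin\omega_i^Tz),$$

where the $\xi_i,\xi_i'$ are independent standard normal variables, independent of the random choices of the method. The sum $\sum c_i(|\xi_i|+|\xi_i'|)\exp(\|\omega_i\|^2)$ has small expectation. Hence $\psi$ is almost surely entire, and (14) holds with positive probability.

Apart from the quadratic term, each value of $\psi$ or of a first partial derivative is a linear form in $(\xi,\xi')$ with coefficients in $\ell^2$. The forms belonging to finitely many distinct points $\zeta_l$ are linearly independent. Indeed, by density of the $\omega_i$, a dependence would give

$$\sum_l(a_l+\mathrm i\,b_l^T\omega)\exp(\mathrm i\,\omega^T\zeta_l)=0\qquad\text{for all }\omega,$$

and this forces all $a_l$ and $b_l$ to vanish.

Fix $(z_0,\hat H_0)$, and reveal $\psi$ and $\nabla\psi$ at the $z$-component of each query as it is made. Each query is determined by earlier answers and independent random choices. So, conditionally on the past, $(\xi,\xi')$ is still standard normal on the orthogonal complement of the forms already revealed.

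The gradient at a new $z$-component thus has a nondegenerate normal conditional law. Almost surely, it avoids the finitely many subspaces spanned by fewer than $n-2r$ earlier gradients. The run is therefore almost surely regular, and Fubini's theorem completes the proof. □

## 4. Lower Bounds and Optimal Linear Rates

For $0<\delta<1$, define

$$S_1=[1-\delta,1+\delta],\qquad \rho_1=\frac{\delta}{1+\sqrt{1-\delta^2}},$$

$$S_2=\{\lambda\in\mathbb C:|\lambda-1|=\delta\},\qquad\rho_2=\delta.$$

The classical extremal inequalities give a bad $\lambda$ for each polynomial separately. We need one $\lambda$ that is bad for infinitely many of them.

**Lemma 4.1.** There are a constant $K$ and a probability measure $\mu$ on $S_r$, equivalent to length, with the following property. For every sequence of polynomials satisfying (8) and every $s>0$,

$$\mu\{\lambda:\ |\pi_k(\lambda)|\ge(\rho_re^{-s})^{D_k}\text{ for infinitely many }k\}\ \ge\ \frac{s^2}{s^2+K^2}. \tag{15}$$

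**Proof.** Put $\lambda(u)=1-\delta(u+u^{-1})/2$ if $r=1$, and $\lambda(u)=1-\delta/u$ if $r=2$. In both cases, $\lambda(\rho_r)=0$. Let $u$ be distributed on the unit circle according to the Poisson kernel at $\rho_r$, and let $\mu$ be the law of $\lambda(u)$.

Let $\pi(0)=1$ and $\deg\pi\le D$, with $D\ge1$; the case $D=0$ is trivial. Then $G(u)=u^D\pi(\lambda(u))$ is a polynomial of degree at most $2D$, and $G(\rho_r)=\rho_r^D$. By subharmonicity, the random variable

$$X=\log|G(u)|=\log|\pi(\lambda(u))|$$

has mean at least $D\log\rho_r$.

The standard deviation of $\log|u-a|$ is at most some constant $K/2$, uniformly in $a\in\mathbb C$. For $|a|\le2$, this holds because the density of $u$ is bounded. For $|a|>2$, it follows on subtracting $\log|a|$. Factoring $G$, we find that $X$ has standard deviation at most $KD$.

By Cantelli's inequality, $X\ge D(\log\rho_r-s)$ with probability at least $s^2/(s^2+K^2)$. If each event in a sequence has at least this probability, then so does the event that infinitely many of them occur. □

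**Theorem 4.1.** Let $r\in\{1,2\}$ and $r\le\nu\le n-r$, and consider an invariant method of width $m\le n-2r$. There is a real-analytic function (6), with a unique stationary point $x^*$ that is nondegenerate of index $\nu$, such that the following holds. For almost every $(z_0,\hat H_0)$, every $w_0\neq0$, and every $\delta\in(0,1)$, consider the run from (7) and the assertion

$$\|x_k-x^*\|\ge\|w_0\|\,\theta^{N_k}\qquad\text{for infinitely many }k. \tag{16}$$

(a) For almost every $\lambda\in S_r$, almost surely (16) holds with some $\theta>0$.

(b) For every $\theta\in(0,\rho_r)$, there is a subset of $S_r$ of positive length on which (16) holds with positive probability.

**Proof.** Take $\psi$ from Proposition 3.2, where $J$ has $\nu-r$ negative entries. By (14), the map $z\mapsto z-J\nabla\psi(z)$ is a contraction. Hence $\psi$ has a unique stationary point $z^*$, and its Hessian has the inertia of $J$. Thus $x^*=(z^*,0,0)$ has the stated properties.

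By Proposition 3.1,

$$\|x_k-x^*\|\ge|\pi_k(\lambda)|\,\|w_0\|,$$

where the polynomials $\pi_k$ do not depend on $\lambda$. Apply (15) to each outcome of the reference run, and recall that $D_k=N_k$ for almost every $\lambda$. For (a), let $s\to\infty$. For (b), take $s=\log(\rho_r/\theta)$. In both cases, Fubini's theorem exchanges $\lambda$ with the outcome. □

**Proof of Theorem 1.1(a).** Take $r=1$. In Theorem 4.1(a), the data $(z_0,\hat H_0,w_0,\lambda)$ can be chosen arbitrarily close to $(z^*,\nabla^2\psi(z^*)^{-1},0,1)$. Then $(x_0,H_0)$ is arbitrarily close to $(x^*,F^{-1})$. Since $N_k\le mk$, (16) gives $\limsup\|x_k-x^*\|^{1/k}>0$ almost surely. □

The rates in Theorem 4.1(b) are exact. Say that a method *guarantees the factor $\theta\in(0,1)$* for a class of initial matrices if the following holds. For every analytic $f$ with a nondegenerate stationary point $x^*$ of index $\nu$, and every compact set of matrices $H_0$ in the class, all runs starting close enough to $x^*$ almost surely satisfy $\|x_k-x^*\|=o(\theta^{N_k})$.

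**Corollary 4.1.** (a) Let $1\le\nu\le n-1$ and $m\le n-2$. Consider the matrices $H_0$ for which $H_0F$ has its spectrum in $[1-\delta,1+\delta]$. The infimum of the factors guaranteed by invariant methods of width $m$ is $\rho_1$.

(b) Let $2\le\nu\le n-2$ and $m\le n-4$. For the matrices with $\|I-H_0F\|\le\delta$, the infimum is $\delta$.

Both infima are approached by methods that never change $H_0$.

**Proof.** For (7), the matrix $H_0F$ is block diagonal, with blocks $\hat H_0\nabla^2\psi(z^*)$, $\Lambda$, and $\Lambda^T$. There is a closed ball of symmetric matrices $\hat H_0$ on which the first block is within $\delta$ of $I$ and has distinct real eigenvalues. Together with $\lambda\in S_r$, it gives a compact set of admissible matrices. The lower bounds follow from Theorem 4.1(b).

For the upper bounds, use $x_{k+1}=x_k-\tau_kH_0g_k$ with stepsizes of period $l$. This method is invariant and has width one. The Jacobian of one period at $x^*$ is $\prod_i(I-\tau_iH_0F)$, and its spectral radius bounds the local convergence factor per period. The neighborhood of convergence can be chosen uniformly on compact sets of matrices.

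For (b), take $l=1$ and $\tau=1$. For (a), take the reciprocals of the $l$ Chebyshev nodes of $S_1$, which give spectral radius at most $2\rho_1^{\,l}$, and let $l\to\infty$. □

For methods given by the usual formulas, the restrictions on width and memory can be dropped. Say that a deterministic method is of *product type* if it uses only the following operations: evaluating gradients, forming vectors $Hg$, taking linear combinations of stored vectors or of stored gradients, adding vectors to points, and making updates of the form (5) with stored vectors and $\beta\ne0$. Its coefficients may depend on function values, on products $g^Tv$, and on exact searches of $f$ along stored vectors. Storage is unlimited. This class includes Huang's symmetric family with exact searches, the block update (1), and the planar iterations of Ref. 4 on any fixed schedule, with parameters chosen from such quantities.

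**Corollary 4.2.** For a method of product type, conclusions (a) and (b) of Theorem 4.1 hold for every smooth $\psi$ with a stationary point and every $(z_0,\hat H_0)$ from which the run on $\psi$ is infinite.

**Proof.** Equations (10)–(13) hold by direct substitution. By (11) and (12), all coefficients are those of the run on $\psi$. Hence (8) and (9) hold, and Lemma 4.1 applies as before. □

For example, let $\psi$ be strongly convex and $\hat H_0$ positive definite, and apply BFGS with exact searches to (6). Every function value, stepsize, and denominator is that of an ordinary convex minimization. None of them gives warning of the slow component.

## 5. Quadratic Convergence with $n+1$ Gradients

Any $n+1$ gradients are linearly dependent. The coefficients of the dependence are invariant, and they need not be determined by inner products. Minimal polynomial extrapolation (Ref. 15) uses these coefficients. The proofs of its quadratic convergence known to us need a nondegeneracy assumption to keep them bounded (see Ref. 16). We avoid that assumption by discarding the large roots.

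**Algorithm 5.1.** The matrix $H$ is never changed. Given $x$, proceed as follows.

*Step 1.* Put $u_0=x$. For $j=0,\dots,n$, form $v_j=H\nabla f(u_j)$ and $u_{j+1}=u_j-v_j$.

*Step 2.* Find the monic polynomial $\sum_jc_jt^j$ of least degree such that $\sum_jc_jv_j=0$.

*Step 3.* Let $\pi(t)=\sum_ja_jt^j$ be the product of the factors $t-\zeta$ over its roots $\zeta$ with $|\zeta|\le\frac12$, counted with multiplicity. Set

$$x_+=\sum_ja_ju_j\Big/\pi(1).$$

The polynomial $\pi$ is real, and $|\pi(1)|\ge2^{-n}$. The algorithm is therefore always defined. It is invariant and has width $n+1$.

**Theorem 5.1.** Let $\nabla^2f$ be Lipschitz near a stationary point $x^*$ with $F$ nonsingular. There are a neighborhood $U$ of $x^*$ and a constant $K$ such that

$$\|x_+-x^*\|\le K\|x-x^*\|^2$$

whenever $x\in U$ and $\|I-HF\|\le\frac14$.

**Proof.** Put $E=I-HF$ and $e=x-x^*$. The admissible matrices $H$ are bounded. Taylor's theorem gives, uniformly in $H$,

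$$u_j-x^*=E^je+O(\|e\|^2),\qquad v_j=(I-E)E^je+O(\|e\|^2). \tag{17}$$

The polynomial of Step 2 is a nonzero multiple of

$$\tilde\pi(t)=\pi(t)\prod_{|\zeta|>1/2}(1-t/\zeta),$$

where the product runs over the discarded roots. The absolute values of the coefficients of $\tilde\pi$ sum to at most $3^n$, and the same is true of $\pi$. The dependence among the $v_j$ and (17) therefore give

$$(I-E)\tilde\pi(E)e=O(\|e\|^2).$$

The matrix $I-E$, and each matrix $I-E/\zeta$ with $|\zeta|>\frac12$, has an inverse of norm at most 2. It follows that $\pi(E)e=O(\|e\|^2)$. By (17) again,

$$x_+-x^*=\pi(E)e/\pi(1)+O(\|e\|^2)=O(\|e\|^2).\qquad\square$$

This proves Theorem 1.1(b).

## 6. Failure of Local Convergence of the Planar Algorithm

A positive-definite $H_0$ does not protect Algorithm 1.1, because one planar iteration can produce a matrix of the form (10).

Let $x=(z,w,y)\in\mathbb R^2\times\mathbb R\times\mathbb R$, with $z=(z^{(1)},z^{(2)})$ and unit vectors $e_1,e_2,e_w,e_y$. Put

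$$f_0(x)=\tfrac12(z^{(1)}-y^2)^2+\tfrac12(z^{(2)})^2+wy. \tag{18}$$

Its only stationary point is the origin, which is nondegenerate of index one.

We run Algorithm 1.1 with $H_0=I$. In Step 2, we take the first stationary point on the ray in the direction $d_k$. The trial length may be any number in $(0,1]$ when $k=0$. Afterwards, it may be either the length of the step to that stationary point or any sufficiently small number.

**Theorem 6.1.** There is a function $h\in C^\infty(\mathbb R^4)$, with compact support, arbitrarily small $C^2$ norm, and zero Taylor series at the origin, for which $f=f_0+h$ has the following properties.

(a) The origin is the only stationary point of $f$.

(b) For every $\epsilon\in[0,1)$ and every sufficiently small $t=2^{-j}$, the run from $x_0=(t^2,0,0,-t)$ never breaks down, and it converges to a nonstationary point.

**Proof.** We first construct the iterates for a fixed $t$, and then a function that produces them.

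*The first two iterations.* For $f_0$, we have $g_0=-te_w$, $p=\alpha te_w$, and $q=\alpha te_y$. Thus $p^Tq=0$, and Step 3 is taken. The unique stationary point on the plane $x_0+\operatorname{span}\{e_w,e_y\}$ is $x_2=t^2e_1$, where $g_2=t^2e_1$.

Up to a common scaling of corresponding columns, $P=[e_y,\ e_w]$ and $Q=[e_w+te_1,\ e_y]$. Hence $Q^TP$ is symmetric and nonsingular, and (1) gives

$$H_2=(e_1-te_w)(e_1-te_w)^T+e_2e_2^T+e_we_y^T+e_ye_w^T.$$

This matrix has the form (10), with $c\Lambda=1$ and $\hat H_2=I$. We set $\alpha_2=1$, $p_2=d_2=-t^2(e_1-te_w)$, and $x_3=x_2+p_2=t^3e_w$. Thus $z_3=0$ and $w_3=t^3$.

*The remaining iterates.* Let $k\ge3$. Suppose that $x_k=(z_k,w_k,0)$ has been reached by a step $p_{k-1}$ within $y=0$ such that $\hat g_{k-1}^T\hat p_{k-1}<0$. Suppose also that $H_{k-1}$ has the form (10), with $c\Lambda=1$ and $\hat H_{k-1}$ positive definite. We prescribe

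$$g_k=(\hat g_k,0,w_k),\qquad\hat g_k\perp\hat p_{k-1},\qquad\|\hat g_k\|=\eta_k, \tag{19}$$

where $\eta_k\in(0,1]$ is chosen below.

By (12), the denominator in (1) equals $-\hat g_{k-1}^T\hat p_{k-1}>0$, whatever the value of $\eta_k$. So $H_k$ again has the form (10) with $c\Lambda=1$. Its block $\hat H_k$ is a BFGS update of $\hat H_{k-1}$ and is positive definite. Moreover, $\|H_k\|\le K_k$ for some $K_k\ge1$ that does not depend on $\eta_k\in(0,1]$. Choose

$$\Delta_k=2^{-k}t^3/K_k,\qquad0<\eta_k\le\exp(-1/\Delta_k), \tag{20}$$

with $\eta_k\le\eta_{k-1}$ for $k>3$. Note that $\eta_k\le\Delta_k^2$.

Define $x_{k+1}=x_k+p_k$, with $p_k=\alpha_kd_k$, by requiring $w_{k+1}=w_k-\Delta_k$. Then every $w_k$ is at least $3t^3/4$. By (11), the $w$-component of $-d_k$ is at least $w_k-K_k\eta_k\ge t^3/2$. Therefore $0<\alpha_k\le1/K_k$. Since $\hat p_k=-\alpha_k\hat H_k\hat g_k$, we obtain

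$$0<\|\hat p_k\|^2\le-\hat g_k^T\hat p_k,\qquad\|\hat p_k\|\le\eta_k. \tag{21}$$

The construction can thus be continued. The polygon $x_3,x_4,\dots$ has length less than $t^3/3$, so the iterates converge.

*The function.* Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,\frac13]$ and to 1 on $[\frac23,\infty)$. Put $\gamma_k=z_k-\hat g_k$ and $\chi_k(w)=\chi((w_k-w)/\Delta_k)$, and define

$$\gamma(w)=\gamma_3+\sum_{k\ge3}\chi_k(w)(\gamma_{k+1}-\gamma_k),\qquad\kappa(w)=6\sum_{k\ge3}\eta_k^2\chi_k(w).$$

By (21), $\|\gamma_{k+1}-\gamma_k\|\le3\eta_k$. Let $\vartheta$ be a smooth cutoff, equal to 1 on the ball of radius $\frac13$ about the origin and supported in the ball of radius $\frac12$. Set

$$h_t(x)=\vartheta\big((x-x_3)/t^3\big)\left[\tfrac12\|\gamma(w)\|^2-\gamma(w)^Tz-\kappa(w)\right].$$

The $l$th derivative of $\chi_k$ is $O(\Delta_k^{-l})$. By (20), $h_t$ is therefore smooth, and $\|h_t\|_{C^l}=O(t^N)$ for all $l$ and $N$.

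For $t=2^{-j}$, the supporting balls of the $h_t$ are disjoint. Let $h$ be the sum of the $h_t$ over $j\ge j_0$. It is smooth and has zero Taylor series at the origin. We take $j_0$ so large that $\|h\|_{C^2}$ is as small as desired and $\|\nabla^2h\|\le\frac1{10}$.

On the supporting balls, $\|(z,y)\|<w$ and $w$ is small. There we have

$$\partial f/\partial y=w-2y(z^{(1)}-y^2)+\partial h/\partial y\ \ge\ w-4w^2-w/5>0. \tag{22}$$

This proves (a), and it shows that the limit of the iterates is nonstationary.

*The searches.* The points $x_0$ and $x_2$ and the first trial point lie outside all the balls. By (22), $x_2$ remains the only stationary point on the search plane.

Near the polygon, we have $\partial f/\partial y=w$ on $y=0$, and

$$f(z,w,0)=\tfrac12\|z-\gamma(w)\|^2-\kappa(w).$$

Near $w_k$, both $\gamma=\gamma_k$ and $\kappa$ are constant. Hence $\nabla f(x_k)$ is the vector prescribed in (19).

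On the line through $x_2$ and $x_3$, the bound on $\nabla^2h$ makes $f$ strictly convex. Since $g_3^Tp_2=0$, its only stationary point there is $x_3$.

For $k\ge3$, consider the point $x_k+sp_k$ with $0\le s\le1$, and write $\chi=\chi(s)$. There,

$$z-\gamma=(1-\chi)(\hat g_k+s\hat p_k)+\chi\,(\hat g_{k+1}-(1-s)\hat p_k).$$

By (19) and (21), this gives $\|z-\gamma\|\le2\eta_k$ and $(z-\gamma)^T\hat p_k\le-(1-s)\|\hat p_k\|^2$. Therefore,

$$\frac{d}{ds}f(x_k+sp_k)=(z-\gamma)^T\hat p_k-\chi'(s)\left[(z-\gamma)^T(\gamma_{k+1}-\gamma_k)+6\eta_k^2\right]\le-(1-s)\|\hat p_k\|^2.$$

The derivative vanishes at $s=1$. So $x_{k+1}$ is the first stationary point on the ray.

*The test.* It remains to show that $p^Tq>0$ and $\sigma\le p^Tq$ for $k\ge2$, so that Step 2 is selected.

If the trial step is $p_k$, then $p^Tq=|p^Tg_k|>0$, and $\sigma\le\alpha_k|p^Tg_k|$ with $\alpha_k\le1$.

If the trial step is sufficiently short, then $q=(\hat p,0,p_w)$ and $p^Tq=\|\hat p\|^2>0$. For $k=2$, this number equals $|\alpha p^Tg_2|$, which is at least $\sigma$. For $k\ge3$, (12) bounds the first factor in (2) by $\|\hat p\|/|p_w|$, and $|p_w|\ge\alpha t^3/2$. Hence

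$$\sigma\le2\|\hat p\|^2\eta_k/t^3\le p^Tq.\qquad\square$$

## 7. Conclusions

In a variable-metric method, one matrix serves both as a model of the curvature and as the means of measuring errors. An indefinite matrix cannot perform the second task. An error along one member of a hyperbolic pair can be absent from all the invariant information that an iteration obtains, and the method then treats that error by a polynomial iteration chosen without knowledge of it. Planes, or search subspaces of any dimension up to $n-2$ generated by gradients, do not remove this obstruction. Theorem 6.1 shows that the same effect rules out a general convergence theorem, even a local one, for the algorithm of Ref. 4.

A superlinear guarantee for all nearby starts therefore requires something beyond the indefinite matrix and a few gradients. A separate norm suffices, as in Ref. 2. So does holding $n+1$ gradients at once, as in Algorithm 5.1.

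Our lower bounds are worst-case statements. The starts (7) arise naturally in constrained optimization, but they form a null set, and we make no claim about typical starts. The widths $n-1$ and $n$ remain undecided.
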